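# A Short Proof of the Stationary Point Characterization for BCA Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Inan, Erdogan and Cruces showed that every stationary point of a class of Bounded Component Analysis (BCA) algorithms is a perfect separator or a saddle point. This article gives a short proof under their assumptions: the mixtures are noise-free, the mixing matrix has full column rank, and the source samples contain the vertices of their non-degenerate bounding hyper-rectangle. The proof slides two rows of the overall mapping toward the same coordinate axis while all output ranges stay fixed. It uses no derivative, matrix inverse or stationarity equation, and it treats all the real objectives and all subgradient choices at once. For two or more complex sources, under the stationarity condition of the same authors, we also obtain the saddle property with perturbations that keep the separator complex-linear.

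**Index terms**—Bounded Component Analysis, Blind Source Separation, Saddle Points, Minimum Range Criterion

## I. INTRODUCTION

Blind Source Separation is the recovery of signals from their mixtures when the mixing system is unknown. The classical approach, Independent Component Analysis (ICA), relies on the independence of the sources [1]. For bounded sources, the ranges of the separator outputs also provide a separation criterion [2]. Cruces [3] showed that independence can then be weakened to a condition on the joint support, which led to Bounded Component Analysis (BCA). Erdogan [4] proposed BCA algorithms that maximize the volume of the output covariance ellipsoid relative to the size of the output bounding box.

These objectives are neither concave nor smooth, so an ascent algorithm might conceivably stop at a false optimum. Inan, Erdogan and Cruces [5] excluded this in the ideal setting of Section II. Their main result, [5, Theorem 1], says that a stationary point which is not a perfect separator is a saddle point. They select a centered subgradient, derive a matrix equation for the stationary points, and use it to find a 2 × 2 block with a particular sign pattern. They then prove that the complementary block is invertible, evaluate its Schur complement, and perturb the 2 × 2 block.

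The closest earlier work is that of Pham and Vrins [6], extended to partial separation in [7]. In the ICA setting, they proved that the minimum range criterion has no spurious local maxima. As a function of the overall mapping, their criterion is the logarithm of the objective $J_1$ below, up to a constant. As we recall it (we have not rechecked the full text), their proof fixes a zero pattern, differentiates the criterion, and examines to second order a perturbation of two entries in one column.

This article takes one idea from each of these works. The use of two nonzero entries in a column should be credited to [6], and the use of range-preserving perturbations to [5]. Our contribution is the choice of path: two rows move toward the same coordinate axis. Near the start of this path the denominator of the objective is constant, and at its end the determinant is zero. The theorem then reduces to the familiar fact that a nonconstant function of two variables, affine in each, has no local extremum. The stationary points never have to be described, and nothing has to be differentiated.

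Sections II and III fix the setup and the algorithms. Section IV contains the main theorem and its complete proof. Section V treats complex signals, and Section VI concludes. The appendices prove two supplementary results, on which the main theorem does not depend.

*Notation:*

| Notation | Meaning |
|---|---|
| $p$ ($q$) | number of sources (mixtures) |
| $e_j$ | $j$-th standard basis column vector |
| $g_m$ ($q_m$) | $m$-th row of $G$ ($Q$) |
| $\operatorname{sign}$ | entrywise sign, with $\operatorname{sign}(0)=0$ |
| $H^\dagger$ | the left inverse $(H^TH)^{-1}H^T$ |
| $C_s, C_y, C_z$ | sample covariances of sources, mixtures and outputs |
| $R_m$ | range (maximum minus minimum) of output $m$ |

## II. BOUNDED COMPONENT ANALYSIS SETUP

We work in the setting of [4], [5]. The source samples are $s(1),\dots,s(N)\in\mathbb R^p$. Let $l_n$ and $u_n$ be the smallest and largest samples of source $n$, and put $\Delta=\operatorname{diag}(u_1-l_1,\dots,u_p-l_p)$.

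**Assumption (A1):** For every $n$ we have $l_n<u_n$, and every vertex of the box $\prod_n[l_n,u_n]$ is a source sample.

In particular, $C_s$ is positive definite. The mixtures are $y=Hs$, where $H\in\mathbb R^{q\times p}$ has rank $p$. A separator $W\in\mathbb R^{p\times q}$ produces the outputs $z=Wy$. We write

$$G=WH,\qquad Q=G\Delta .$$

The separator is *perfect* if $G$, or equivalently $Q$, has exactly one nonzero entry in each row and each column. Any perturbation $Q+E$ is realized by the separator $W+E\Delta^{-1}H^\dagger$, so we may perturb $Q$ freely.

A linear function on a box attains its extremes at vertices. Hence (A1) gives

$$R_m=\sum_n|G_{mn}|(u_n-l_n)=\|q_m\|_1. \tag{1}$$

## III. BCA OBJECTIVES AND ITERATIVE ALGORITHMS

Let $R=(R_1,\dots,R_p)$. Up to positive constants, the objectives of [4] are

$$J_1=\frac{\sqrt{\det C_z}}{R_1\cdots R_p},\qquad J_{2,r}=\frac{\sqrt{\det C_z}}{\|R\|_r^{\,p}}\quad(r=1,2,\infty).$$

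Since $C_z=GC_sG^T$, each of them has the form

$$J=\frac{|\det Q|}{\Phi(\|q_1\|_1,\dots,\|q_p\|_1)} \tag{2}$$

for some function $\Phi:(0,\infty)^p\to(0,\infty)$.

The corresponding algorithms are $W^{(t+1)}=W^{(t)}+\mu^{(t)}\Gamma(W^{(t)})$, with $\mu^{(t)}>0$ and

$$\Gamma(W)=C_z^{-1}WC_y-\sum_{m=1}^p\gamma_m e_mb_m^T. \tag{3}$$

Here $b_m$ is a subgradient of $R_m$: a convex combination of the mixture samples that maximize output $m$, minus a convex combination of those that minimize it. The analysis in [5] uses a particular centered choice, whereas we allow any. The weights are as follows.

- For $J_1$, $\gamma_m=1/R_m$.
- For $J_{2,r}$ with $r=1,2$, $\gamma_m=pR_m^{r-1}/\|R\|_r^r$.
- For $J_{2,\infty}$, $\gamma_m=p/(|M|\,\|R\|_\infty)$ on the set $M$ of outputs of largest range, and $\gamma_m=0$ elsewhere.

A *stationary point* is a point at which the update is defined and leaves $W$ unchanged (or leaves $G$ unchanged, if the iteration is written for $G=WH$). It is a *saddle point* if $J$ takes both strictly larger and strictly smaller values in each of its neighborhoods.

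The main proof needs only one fact about the algorithms. Since (3) contains $C_z^{-1}$, the matrix $G$ is invertible at every stationary point.

## IV. STATIONARY POINT CHARACTERIZATION

### A. Example

Start from the matrix with rows $(\tfrac12,\tfrac12)$ and $(\tfrac12,-\tfrac12)$, and slide both rows toward $(1,0)$:

$$Q(\alpha,\beta)=\frac12\begin{bmatrix}1+\alpha&1-\alpha\\ 1+\beta&-(1-\beta)\end{bmatrix}.$$

For $|\alpha|,|\beta|<1$, both rows have unit $\ell_1$ norm and $|\det Q(\alpha,\beta)|=(1-\alpha\beta)/2$. The objective therefore rises along $\beta=-\alpha$ and falls along $\beta=\alpha$. The same motion works in general.

### B. Global Characterization

**Theorem 1:** *Assume (A1) and $\operatorname{rank}H=p$, and let $J$ be any objective of the form (2). If $WH$ is invertible and $W$ is not a perfect separator, then every neighborhood of $W$ contains separators $W_-$ and $W_+$ with*

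$$J(W_-)<J(W)<J(W_+).$$

*In particular, for $J_1$, $J_{2,1}$, $J_{2,2}$ and $J_{2,\infty}$, and for any choice of subgradients, every stationary point that is not a perfect separator is a saddle point.*

*Proof:* An invertible matrix with at most one nonzero entry per column has exactly one in each row and each column. Since $W$ is not perfect, some column $j$ of $Q$ therefore has two nonzero entries, $Q_{hj}$ and $Q_{kj}$. For $m\in\{h,k\}$, put

$$v_m=\operatorname{sign}(Q_{mj})\,\|q_m\|_1\,e_j^T,$$

and let $Q(\alpha,\beta)$ be obtained from $Q$ by the row replacements

$$q_h\to(1-\alpha)q_h+\alpha v_h,\qquad q_k\to(1-\beta)q_k+\beta v_k. \tag{4}$$

For small $\alpha$ of either sign, entry $j$ of row $h$ keeps its sign, and the other entries are multiplied by $1-\alpha>0$. The $\ell_1$ norm of the new row is thus $(1-\alpha)\|q_h\|_1+\alpha\|q_h\|_1=\|q_h\|_1$. The same holds for row $k$. So, near $(0,0)$, the denominator of (2) is constant and $J$ is multiplied by

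$$f(\alpha,\beta)=\frac{\det Q(\alpha,\beta)}{\det Q}=1+a\alpha+b\beta+c\alpha\beta. \tag{5}$$

The last form holds for all $\alpha,\beta$, with constants $a,b,c$, because the determinant is linear in each row. Moreover, $f(1,1)=0$, because $v_h$ and $v_k$ are parallel.

If $a\ne0$ or $b\neq0$, then $f-1$ changes sign at the origin along a coordinate axis. Otherwise $f(1,1)=0$ forces $f-1=-\alpha\beta$. In both cases, $f-1$ takes both signs arbitrarily near the origin. ∎

### C. Remarks About Theorem 1

Theorem 1 contains Theorems 1 and 2 of [5], together with their versions for $J_{2,2}$ and $J_{2,\infty}$. The objectives need no separate treatment, because the argument of $\Phi$ never changes.

It is noted in [5] that the analysis given there covers only a subset of the Clarke stationary points. The proof above does not use stationarity, so it applies to every Clarke stationary point with invertible $G$.

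The perturbations in [5] change the objective quadratically. This finer information is also available here, since the linear terms of (5) vanish at a stationary point.

**Proposition 1:** *Assume (A1) and $\operatorname{rank}H=p$. At a stationary point of any algorithm of Section III that is not a perfect separator, the perturbation (4) multiplies the objective by exactly $1-\alpha\beta$, for all sufficiently small $|\alpha|$ and $|\beta|$.*

*Proof:* See Appendix A.

Like the results of [5], these statements describe the points where an algorithm can stop. They do not assert that the iterates converge.

## V. EXTENSION TO COMPLEX SIGNALS

Now let the sources, $H$ and $W$ be complex, with $\operatorname{rank}H=p$. Assume (A1) for the $2p$ real and imaginary parts of the sources, and let $\Delta$ be the diagonal matrix of their ranges. Put

$$\psi(G)=\begin{bmatrix}\operatorname{Re}G&-\operatorname{Im}G\\ \operatorname{Im}G&\operatorname{Re}G\end{bmatrix},\qquad Q=\psi(G)\Delta .$$

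The objectives and weights are those of Section III in dimension $2p$, and $\det\psi(G)=|\det G|^2$. A separator is perfect if $G$ has exactly one nonzero entry in each row and column, and each such entry is real or purely imaginary. Equivalently, $Q$ is perfect in the real sense.

We use the stationarity condition of [5, Section VII], namely that the real $2p\times2p$ update with centered subgradients vanishes:

$$\psi(G)^{-T}=\operatorname{diag}(\gamma_1,\dots,\gamma_{2p})\,\operatorname{sign}(\psi(G))\,\Delta . \tag{6}$$

Theorem 3 of [5] is obtained by carrying the real argument over to $Q$. If arbitrary real perturbations of $Q$ are admitted, it follows at once from Theorem 1 in dimension $2p$, for every $p\ge1$. Such perturbations need not come from a complex separator, however. The next theorem uses only those that do.

**Theorem 2:** *Under the assumptions of this section, let $p\ge2$, and let $G$ satisfy (6) for one of the four objectives. If $G$ is not perfect, then there are complex matrices arbitrarily near $G$ at which that objective is strictly larger, and others at which it is strictly smaller.*

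*Proof:* See Appendix B.

The condition $p\ge2$ is necessary. For $p=1$ and $\Delta=I$, each objective is proportional to $|G|^2/(|\operatorname{Re}G|+|\operatorname{Im}G|)^2$. The point $G=1+\mathrm i$ satisfies (6) and is a global minimum.

## VI. CONCLUSION

Under (A1) and full-rank, noise-free real mixing, an invertible overall mapping that fails to separate has two outputs sharing a source. Sliding both outputs toward that source locally preserves all ranges, while the determinant is nonconstant and affine in each of the two parameters. Such a mapping can therefore be neither a local maximum nor a local minimum. This proves the main theorem of [5], for all the real objectives and all subgradient choices.

## APPENDIX

Both appendices use the following form of Cramer's rule: replacing row $m$ of an invertible matrix $A$ by a row $x$ multiplies the determinant by $xA^{-1}e_m$.

### A. Proof of Proposition 1

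By (A1), a sample that maximizes output $m$ has $s_n=u_n$ when $Q_{mn}>0$, and $s_n=l_n$ when $Q_{mn}<0$. The reverse holds for a minimizing sample. Hence, for any choice of convex combinations, $b_m=H\Delta\sigma_m$, where the column vector $\sigma_m$ has $n$-th entry $\operatorname{sign}(Q_{mn})$ whenever $Q_{mn}\neq0$.

Since $C_y=HC_sH^T$, the first term of (3) equals $G^{-T}H^T=Q^{-T}\Delta H^T$. Thus

$$\Gamma(W)=\Big(Q^{-T}-\sum_m\gamma_me_m\sigma_m^T\Big)\Delta H^T .$$

At a stationary point, $\Gamma(W)H=0$. Since $\Delta H^TH$ is invertible, it follows that $Q^{-1}e_m=\gamma_m\sigma_m$ for all $m$.

For $m\in\{h,k\}$, we have $v_m\sigma_m=\|q_m\|_1=q_m\sigma_m$, and so

$$v_mQ^{-1}e_m=q_mQ^{-1}e_m=1 .$$

By Cramer's rule, $f(1,0)=f(0,1)=1$. Hence $a=b=0$ in (5), and $f(1,1)=0$ gives $c=-1$. ∎

### B. Proof of Theorem 2

The left side of (6) is invertible, so the nonnegative weights $\gamma_m$ are all positive. Let $c_m=G^{-1}e_m$. We first show:

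(∗) *If row $g_m$ is replaced by a complex row $x$ with $\operatorname{sign}\psi(x)=\operatorname{sign}\psi(g_m)$, then both $R_m$ and $R_{m+p}$ are multiplied by $\operatorname{Re}(xc_m)$.*

Columns $m$ and $m+p$ of $\psi(G)^{-1}$ form the matrix $\psi(c_m)$. By (6), (1) and the sign condition, the diagonal entries of $\psi(x)\psi(c_m)$ are the two new ranges multiplied by $\gamma_m$ and $\gamma_{m+p}$ respectively, with the weights evaluated at $G$. Since $\psi(x)\psi(c_m)=\psi(xc_m)$, both entries equal $\operatorname{Re}(xc_m)$. Comparing with $x=g_m$, for which $xc_m=1$, proves (∗).

*Case 1: Some column $j$ of $G$ has two nonzero entries, $G_{hj}$ and $G_{kj}$.* For $m\in\{h,k\}$, let $w_m=(G^{-1})_{jm}$. By (6), the real and imaginary parts of $\overline{w_m}$ have the same signs as those of $G_{mj}$, zeros included. Thus $w_m\ne0$, and the same sign property holds for $1/w_m=\overline{w_m}/|w_m|^2$.

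Put $v_m=e_j^T/w_m$, so that $v_mc_m=1$, and apply (4) to the rows of $G$, with real $\alpha$ and $\beta$. For small parameters the sign patterns are preserved, so (∗) shows that all ranges are unchanged. The ratio of the new determinant to $\det G$ is affine in each parameter. It equals $1$ at $(0,0)$, $(1,0)$ and $(0,1)$, and it equals $0$ at $(1,1)$. It is therefore $1-\alpha\beta$. The objective is multiplied by $(1-\alpha\beta)^2$, which takes values on both sides of $1$ arbitrarily near the origin.

*Case 2: $G$ has exactly one nonzero entry in each row and column.* Since $G$ is not perfect, the nonzero entry of some row $m$ has nonzero real and imaginary parts. For small real $\alpha\ne0$, the row $x=(1+\mathrm i\alpha)g_m$ satisfies the sign condition in (∗), and $xc_m=1+\mathrm i\alpha$. The ranges are unchanged, and the objective is multiplied by $1+\alpha^2>1$.

To decrease the objective, add to $g_m$ a small nonzero multiple of another row, which exists because $p\ge2$. The determinant is unchanged. The two rows have disjoint supports, so $R_m$ and $R_{m+p}$ strictly increase, while the other ranges stay fixed. The denominator then strictly increases. For $J_1$, $J_{2,1}$ and $J_{2,2}$ this is immediate. For $J_{2,\infty}$ it holds because $\gamma_m>0$ means that $R_m$ was already a largest range. ∎
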